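# Nesterov Momentum Gives Muon a Second Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Naganuma and Iiduka estimated the critical batch size of Muon from a convergence bound. Their estimate has order $(1-\beta)\sigma^2/\epsilon^2$ with or without Nesterov momentum, and the two versions differ by a factor less than 3. We show that the true gap is unbounded.

Fix any smooth, strongly convex loss with Lipschitz Hessian, and consider the worst-case number of stochastic gradients needed to reach precision $\epsilon$. Without Nesterov momentum, this cost is near its minimum only at batch sizes of order $(1-\beta)\sigma^2/\epsilon^2$. With Nesterov momentum, the cost rises past that point and then returns to its minimal order at batch size $\sigma^2/\epsilon^2$. There, training takes fewer steps by a factor of order $1/(1-\beta)$.

The main ingredient is a convergence bound for Muon with Nesterov momentum whose error floor is independent of $\beta$. An entropy argument shows that plain momentum admits no such bound on any of these losses. Our constants depend on the matrix size and the condition number.

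## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of a momentum buffer. Its standard implementation uses Nesterov momentum, which adds the current gradient to the buffer once more before orthogonalizing.

Existing theory gives little reason for this choice. Sato et al. (2025) analyze both variants. Omitting ranks and an initialization term, their bound on the average gradient norm is
$$
\mathcal O\Big(\frac{1}{\eta T}+\sigma\sqrt{\frac{1-\beta}{b}}+\frac{L\eta}{1-\beta}\Big)
$$
in both cases. Here $\eta$ is the learning rate, $\beta$ the momentum, $b$ the batch size and $\sigma^2$ the gradient variance.

From this bound they derive a critical batch size, which minimizes the stochastic first-order oracle (SFO) complexity $bT$. The resulting SFO curve has a single minimum. Nesterov momentum multiplies their estimate of its location by $(1+\sqrt2\beta)^2/2<3$.

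This ratio compares two upper bounds, and one of their experiments gives a ratio of 8. We therefore ask: **how much can Nesterov momentum increase the critical batch size of Muon, and does the SFO curve really have only one minimum?**

Our contributions are the following.

- We prove a bound for Muon with Nesterov momentum in which the term $L\eta/(1-\beta)$ is replaced by $L\eta$ (Theorem 3.1). It holds for every unbiased oracle with $\sigma/\sqrt b\le L\eta$.
- We prove that this fails for plain momentum on every smooth, strongly convex loss. With Gaussian noise and $\sigma/\sqrt b=L\eta$, the error floor is at least of order $L\eta(1-\beta)^{-1/4}$ (Theorem 3.2).
- We locate all batch sizes whose SFO complexity is within a constant factor of the minimum (Proposition 4.2). Plain momentum has one such range. Nesterov momentum has two, a factor of order $1/(1-\beta)$ apart. Between them, the cost exceeds its minimum by a factor at least of order $(1-\beta)^{-1/2}$.

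## 2 Preliminaries

### 2.1 Notation and algorithm

The parameter is $W\in\mathbb R^{m\times n}$, with $m\ge n$ and $m\ge2$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The Frobenius, operator and nuclear norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. If $X=U\Sigma V^\top$ is a reduced singular value decomposition (SVD), then $\operatorname{polar}(X):=UV^\top$.

Let $g_t:=\nabla f(W_t)$, and write the mini-batch gradient as $g_t+\xi_t$.

**Algorithm 1 (Muon).** Start from $W_0$ and $M_{-1}=0$. For $t\ge0$, set
$$
\begin{aligned}
M_t&=\beta M_{t-1}+g_t+\xi_t,\\
Y_t&=\begin{cases}\beta M_t+g_t+\xi_t&\text{with Nesterov,}\\ M_t&\text{without Nesterov,}\end{cases}\\
O_t&=\operatorname{polar}(Y_t),\qquad W_{t+1}=W_t-\eta O_t .
\end{aligned}
$$

This is the algorithm of Sato et al. without weight decay. They multiply the buffer by $1-\beta$, which does not change the iterates.

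We take $\beta\in[1/2,1)$ and abbreviate
$$
a:=1-\beta,\qquad s:=\frac{\sigma}{\sqrt b},\qquad
\mathcal A_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|_{\rm F},\qquad
\mathcal A_\infty:=\limsup_{T\to\infty}\mathcal A_T .
$$
The quantity $\mathcal A_T$ is the criterion with which Sato et al. define the critical batch size.

### 2.2 Assumptions

**Assumption 2.1.** In the Frobenius norm, $f$ is $L$-smooth and $\mu$-strongly convex, and its Hessian is $\rho$-Lipschitz. Its minimizer is $W^\star$, and $f(W^\star)=0$. We put $\kappa:=L/\mu$.

**Assumption 2.2.** Given the past, the $b$ sampled gradients at step $t$ are independent and unbiased, each with variance at most $\sigma^2$ in the Frobenius norm, where $\sigma>0$. Thus $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|_{\rm F}^2\le s^2$, where $\mathbb E_t$ conditions on the past.

The letters $c$ and $C$ denote positive constants that depend only on $(m,n,\kappa)$ and may change between occurrences. They never depend on $\beta$.

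## 3 Analysis of Muon's convergence

We first record the known bound. Theorem 3.1 of Sato et al., with all ranks bounded by $n$, gives for both variants
$$
\mathcal A_T\le\frac{f(W_0)}{\eta T}+\frac{8\sqrt n\,(\|g_0\|_{\rm F}+as)}{aT}+5s\sqrt{na}+\frac{5nL\eta}{a}.\tag{1}
$$

### 3.1 Upper bound with Nesterov momentum

The following theorem is proved in Appendix B.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, let $s\le L\eta$ and $\rho\eta\le cL$. Then Muon with Nesterov momentum satisfies, for all $T\ge1$,
$$
\mathcal A_T\le C\left(\frac{f(W_0)}{\eta T}+\frac{\|g_0\|_{\rm F}}{(1-\beta)^2T}+L\eta\right).
$$

**Interpretation of the bound.** The proof of (1) treats the buffer as an estimate of the current gradient and pays for its lag of $1/(1-\beta)$ steps. Theorem 3.1 covers learning rates at which that lag makes the estimate useless.

With Nesterov momentum, $Y_t$ differs from $\beta M_t+g_{t+1}$ by $\mathcal O(L\eta+s)$, however large the gradient is. The update is therefore a bounded perturbation of an implicit step. An implicit step dissipates the energy $f(W)+\eta\|M\|_*$ even when $\beta=1$.

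The difficulty is that the perturbation can supply energy at the same order as the step removes it. It does so through the small singular values of the buffer. We show that this energy cannot sustain the large ones.

### 3.2 Lower bounds

The next two results are proved in Appendix C. Both use independent, identically distributed additive noise.

**Theorem 3.2.** Let $f$ satisfy Assumption 2.1. Let the noise of each sample have independent $\mathcal N(0,\sigma^2/(mn))$ entries, and let $W_0$ be uniform on a ball. If $\mathcal A_\infty\le\epsilon$, then:

(i) for both variants, $L\eta\le C\epsilon$;

(ii) without Nesterov momentum,
$$
L\eta\le C\epsilon\max\Big\{a,\ \frac{\sqrt a\,\epsilon}{s}\Big\};\tag{2}
$$

(iii) with Nesterov momentum, (2) holds whenever $s\ge C\epsilon$.

At $s=L\eta$, part (ii) gives $\mathcal A_\infty\ge cL\eta(1-\beta)^{-1/4}$. Under the same conditions, for $\rho\eta\le cL$, Theorem 3.1 gives $\mathcal A_\infty\le CL\eta$ with Nesterov momentum. Part (iii) shows that Nesterov momentum can escape (2) only when the noise of a single batch is at most of the order of the target precision.

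Very small batches fail for a familiar reason, the bias caused by skewed noise.

**Proposition 3.3.** Let $f$ satisfy Assumption 2.1. For every $\beta$ and $b$, some oracle satisfying Assumption 2.2 gives $\mathcal A_\infty\ge s\sqrt a/(60\sqrt n)$ for both variants, every $\eta$ and every $W_0$.

## 4 Analysis of Muon's critical batch size

### 4.1 Number of steps needed at each batch size

Fix $f$, $\beta$, $\sigma$, a radius $R$ and a precision $\epsilon$. Let $T_b$ be the least $T_0$ for which some learning rate guarantees $\mathcal A_T\le\epsilon$ for all $T\ge T_0$. The guarantee must cover every $W_0$ with $\|W_0-W^\star\|_{\rm F}\le R$ and every oracle satisfying Assumption 2.2. If there is no such $T_0$, then $T_b=\infty$.

Thus $T_b$ is the best step count that any convergence theorem could give under these assumptions. We normalize the batch size and the SFO complexity as
$$
x:=\frac{b\epsilon^2}{\sigma^2},\qquad S(b):=\frac{\epsilon^4}{L^2R^2\sigma^2}\,bT_b .
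$$

**Proposition 4.1.** Let Assumption 2.1 hold, and let $\epsilon\le\min\{\mu R/4,\ a^2LR,\ L^2/\rho\}$.

(i) For both variants, $S(b)\ge cx$. Moreover, $S(b)=\infty$ if $x\le ca$, and $S(b)\le Cx/a$ if $x\ge Ca$.

(ii) Without Nesterov momentum, $S(b)\ge c\sqrt{x/a}$ for every $b$.

(iii) With Nesterov momentum, $S(b)\ge c\sqrt{x/a}$ if $x\le c$, but $S(b)\le Cx$ if $x\ge C$.

*Proof.* Start at distance $R$ from $W^\star$. Then $\|g_t\|_{\rm F}\ge\mu R/2>\epsilon$ for all $t\le R/(2\eta\sqrt n)$. Hence $\mathcal A_T\le\epsilon$ requires
$$
T\ge\frac{\mu R^2}{4\sqrt n\,\eta\epsilon}.\tag{3}
$$
A guarantee for every $W_0$ in the ball also holds for a uniformly random one, so Theorem 3.2 constrains $\eta$. Its part (i) and (3) give $S(b)\ge cx$.

Proposition 3.3 gives $S(b)=\infty$ for $x\le ca$. For $x>ca$, inequality (2) implies $L\eta\le C\epsilon\sqrt{ax}$. Together with (3), this proves the lower bounds in (ii) and (iii).

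If $x\ge400na$, apply (1) with $\eta=a\epsilon/(20nL)$. This gives $T_b\le CL^2R^2/(a\epsilon^2)$, which is the upper bound in (i).

If $x\ge C$, apply Theorem 3.1 with $\eta=c\epsilon/L$. This gives
$$
T_b\le C\Big(\frac{L^2R^2}{\epsilon^2}+\frac{LR}{a^2\epsilon}\Big)\le\frac{CL^2R^2}{\epsilon^2},
$$
which is the upper bound in (iii). ∎

### 4.2 Existence of a second critical batch size

Call $b$ *$\Lambda$-efficient* if $S(b)\le\Lambda\inf_{b'}S(b')$. The largest efficient batch size measures how far training can be parallelized at nearly minimal cost.

**Proposition 4.2.** In the setting of Proposition 4.1, let also $\epsilon\le\sigma\sqrt a$, and fix $\Lambda\ge C$. Then $\inf_bS(b)=\Theta(1)$ for both variants, and the following hold.

(i) Without Nesterov momentum, every $\Lambda$-efficient batch size is $\Theta((1-\beta)\sigma^2/\epsilon^2)$.

(ii) With Nesterov momentum, every $\Lambda$-efficient batch size is $\Theta((1-\beta)\sigma^2/\epsilon^2)$ or $\Theta(\sigma^2/\epsilon^2)$, and both cases occur.

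(iii) With Nesterov momentum and $1-\beta\le c$, some $b$ between two efficient batch sizes has $S(b)\ge c(1-\beta)^{-1/2}$.

The constants in $\Theta$ depend only on $(m,n,\kappa,\Lambda)$.

*Proof.* Let $c_1$ and $C_1$ be constants for which Proposition 4.1 holds. Its lower bounds give $S(b)\ge c$ for all $b$.

The possible values of $x$ are spaced by $\epsilon^2/\sigma^2\le a$. So some $b$ has $x\in[C_1a,(C_1+1)a]$, and there $S(b)\le C$ for both variants. Another has $x\in[C_1,C_1+1]$, and there $S(b)\le C$ with Nesterov momentum.

An efficient $b$ has $S(b)\le C\Lambda$. Without Nesterov momentum, this forces $c_1a<x\le C\Lambda^2a$. With it, the only other possibility is $c_1<x\le C\Lambda$. For (iii), choose $x\in[c_1/2,c_1]$. ∎

**Table 1.** Efficient batch sizes, in units of $\sigma^2/\epsilon^2$. In the estimates of Sato et al., $r_1\le n$ is the rank of the momentum error.

| | Estimate of Sato et al. | Orders of the efficient batch sizes | Steps at the largest |
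|---|---|---|---|
| w/o Nesterov | $18(1-\beta)r_1$ | $1-\beta$ | $\Theta\big(L^2R^2/((1-\beta)\epsilon^2)\big)$ |
| w/ Nesterov | $9(1-\beta)(1+\sqrt2\beta)^2r_1$ | $1-\beta$ and $1$ | $\Theta(L^2R^2/\epsilon^2)$ |

The scaling $b^\star\propto1-\beta$ is therefore correct for plain momentum. With Nesterov momentum it describes only the smaller of two ranges. The larger range is the one that plain momentum reaches only if $\beta$ is kept bounded away from 1.

## 5 Relation to reported experiments

We ran no experiments. In a ResNet-18/CIFAR-10 sweep, Sato et al. report a critical batch size of about 128 without Nesterov momentum at $\beta=0.95$. With Nesterov momentum they report about 1024, at both $\beta=0.9$ and $\beta=0.95$.

A large ratio and a location insensitive to $\beta$ are consistent with Table 1. However, those curves are flat, the loss is nonconvex, and their other sweeps do vary with $\beta$. We do not regard these data as a test of our results.

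## 6 Related Works

Most analyses of Muon control the distance between the buffer and the gradient, following Cutkosky and Mehta (2020). Examples are Li and Hong (2025), Shen et al. (2025) and Sato et al. (2025). Choudhury et al. (2026) and Peng et al. (2026) treat Nesterov momentum with inexact orthogonalization. Li et al. (2026) observe that the Nesterov kernel averages noise less effectively than the plain one. To our knowledge, Theorems 3.1 and 3.2 give the first separation in order between the two variants of Muon.

Error floors of order $\eta$ are known (Gonon et al., 2026; Li and Tan, 2026), and Theorem 3.2(i) is of this kind. Paquette et al. (2026) and Xie (2026) study noise floors with momentum in a high-dimensional model and in a local surrogate, respectively. Proposition 3.3 adapts the skewed-noise counterexample for signSGD of Karimireddy et al. (2019).

The closest earlier idea for our upper bound is the Lyapunov analysis of Lion-$\mathcal K$ by Chen et al. (2024), applied to Muon by Chen et al. (2025). It uses the loss plus a convex function of the buffer as an energy, and it identifies the extra gradient term as a source of dissipation. Our addition is control of the discretization error uniformly in $\beta$, for a nonsmooth kinetic energy.

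Without orthogonalization, the extra damping of Nesterov's method is well known (Shi et al., 2022), as is its effect on the stationary variance (Gitman et al., 2019). Wang et al. (2026) compare Polyak and Nesterov momentum in large-batch SGD. Those results concern updates that are linear in the gradients.

## 7 Conclusion

For every loss satisfying Assumption 2.1, Nesterov momentum increases the largest efficient batch size of Muon by a factor of order $1/(1-\beta)$. When $\beta$ is close to 1, its worst-case SFO curve is not unimodal.

There are three limitations. First, the constant in Theorem 3.1 comes from a compactness argument. It is not explicit and may grow quickly with the matrix size, so we make no numerical prediction at a given $\beta$. Second, we do not determine which efficient range contains the exact minimizer. Third, we assume strong convexity, a constant learning rate, exact orthogonalization and no weight decay.

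## A Tools for the proofs

For $\|O\|_{\rm op}\le1$, define
$$
\Gamma(X,O):=\|X\|_*-\langle X,O\rangle\ge0 .
$$
It vanishes when $O=\operatorname{polar}(X)$. Parts (i) and (ii) of the first lemma are standard; (ii) is the argument of Davis and Kahan (1970).

**Lemma A.1.** Let $O=\operatorname{polar}(X+D)$.

(i) $\Gamma(X,O)\le2\|D\|_*$.

(ii) If $(\lambda,u,v)$ is a singular triple of $X$ with $\lambda>0$, then $1-u^\top Ov\le2\|D\|_{\rm op}^2/\lambda^2$.

(iii) If $X\ne0$, there is a matrix $N=N(X)$ with $1\le\|N\|_{\rm F}\le\sqrt2$ such that, for all $D\ne-X$,
$$
\Gamma(X+D,\operatorname{polar}(X))\ge\frac{\langle D,N\rangle^2}{2\|X+D\|_*}.
$$

*Proof.* (i) We have $\langle X,O\rangle=\|X+D\|_*-\langle D,O\rangle\ge\|X\|_*-2\|D\|_*$.

(ii) Let $\mathcal Y$ be the symmetric block matrix with off-diagonal blocks $X+D$ and $(X+D)^\top$ and zero diagonal blocks. Let $z=(u,v)/\sqrt2$. Then
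$$
1-u^\top Ov=z^\top(I-\operatorname{sign}\mathcal Y)z\le2\|\mathbf 1_{\{\mathcal Y\le0\}}z\|_2^2\le\frac{2\|(\mathcal Y-\lambda)z\|_2^2}{\lambda^2}\le\frac{2\|D\|_{\rm op}^2}{\lambda^2}.
$$

(iii) Let $P=\operatorname{polar}(X)$. Choose orthonormal $e_1,e_2\in\mathbb R^m$ with $e_1$ in the range of $P$. Put $J=e_2e_1^\top-e_1e_2^\top$, $E=-J^2$ and $N=JP$.

Since $XP^\top$ is symmetric, $p:=\langle X+D,N\rangle$ equals $\langle D,N\rangle$. Let $q=\langle X+D,EP\rangle$. Test $X+D$ against the contractions $(I-E+E\cos\theta+J\sin\theta)P$ and maximize over $\theta$. This gives $\Gamma(X+D,P)\ge\sqrt{p^2+q^2}-q$.

Testing against $(E\cos\theta+J\sin\theta)P$ gives $\sqrt{p^2+q^2}\le\|X+D\|_*$. The two inequalities imply the claim. ∎

We next describe limits of matrices in which some singular values diverge. Write $X_k\rightsquigarrow(U,Z)$ if the SVD of $X_k$ splits as $X_k=X_k^\infty+Z_k$, where

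- the positive singular values of $X_k^\infty$, if any, tend to infinity;
- $\operatorname{polar}(X_k^\infty)\to U$ and $Z_k\to Z$.

This is equivalent to convergence of $\widehat X_k:=X_k(I+X_k^\top X_k)^{-1/2}$ in the closed operator-norm unit ball. The singular values of the limit that equal 1 determine $U$, and the others determine $Z$. Define the orthogonal projection
$$
\Pi_UD:=(I-UU^\top)D(I-U^\top U).
$$

**Lemma A.2.** Let $X_k\rightsquigarrow(U,Z)$ and $D_k\to D$.

(i) $X_k+D_k\rightsquigarrow(U,Z+\Pi_UD)$.

(ii) If contractions $O_k$ tend to $O$, then $\liminf\Gamma(X_k,O_k)\ge\Gamma(Z,O)$.

(iii) If in addition $O_k=\operatorname{polar}(X_k+D_k)$, then $\Gamma(X_k,O_k)\to\Gamma(Z,O)$ and $O=U+\Pi_UO$.

*Proof.* Part (ii) follows from $\Gamma(X_k,O_k)=\Gamma(X_k^\infty,O_k)+\Gamma(Z_k,O_k)$.

Now let $O_k=\operatorname{polar}(X_k+D_k)$, and let $P_k,Q_k$ project onto the column and row spaces of $X_k^\infty$. By Lemma A.1(ii), each singular triple of $X_k^\infty$ satisfies $\lambda(1-u^\top O_kv)\to0$. Hence $\Gamma(X_k^\infty,O_k)\to0$, $O_kQ_k\to U$ and $P_kO_k\to U$. This proves (iii).

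By Weyl's inequality, $X_k+D_k$ has the same number of diverging singular values as $X_k$, and the rest are bounded. Mark its corresponding objects with primes. The matrix
$$
X_k^\infty(I-Q_k')=Z_k'-(Z_k+D_k)(I-Q_k')
$$
is bounded, so $Q_k(I-Q_k')\to0$. The ranks agree, so $Q_k'-Q_k\to0$. Likewise $P_k'-P_k\to0$.

The polar factor of the diverging part is therefore $O_kQ_k'\to U$. Multiply the displayed identity on the left by $I-P_k'$. Its left side then tends to zero, because $(I-P_k')P_k\to0$. Hence $Z_k'\to Z+\Pi_UD$. ∎

We also use two standard facts.

**(F1)** In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded (van den Dries, 1998, Chapter 3).

**(F2)** A stationary real sequence $(z_t)$ with almost surely finitely many upcrossings of each rational interval is almost surely constant in $t$. Indeed, it converges in $[-\infty,\infty]$. The identically distributed variables $\arctan z_{t+1}-\arctan z_t$ then tend to zero, so they vanish.

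## B Proof of Theorem 3.1

Replace $W$ by $W/\eta$ and $f$ by $f/(L\eta^2)$. We may then assume $\eta=L=1$, $\mu=1/\kappa$ and $s\le1$. The Hessian has Lipschitz constant $\rho':=\rho\eta/L$, and $\|g_{t+1}-g_t\|_{\rm F}\le\sqrt n$.

### B.1 An energy identity

Put $A_t:=\beta M_{t-1}+g_t$. With Nesterov momentum,
$$
A_{t+1}=\beta(A_t+\xi_t)+g_{t+1},\qquad Y_t=A_{t+1}+(g_t-g_{t+1})+\xi_t.\tag{4}
$$
Define
$$
V_t:=f(W_t)+\|A_t\|_*,\qquad \delta_t:=V_{t+1}-V_t,\qquad q_t:=f(W_t)-f(W_{t+1})-\langle g_{t+1},O_t\rangle .
$$
Convexity gives $q_t\ge0$. Pairing the first equation of (4) with $O_t$ yields
$$
\delta_t=-q_t-a\|A_t\|_*+\Gamma(A_{t+1},O_t)-\beta\Gamma(A_t,O_t)+\beta\langle\xi_t,O_t\rangle.\tag{5}
$$
The second equation of (4) and Lemma A.1(i) then give
$$
\delta_t\le-a\|A_t\|_*+C(1+\|\xi_t\|_{\rm F}).\tag{6}
$$

### B.2 Dissipation uniformly in the momentum

**Lemma B.1.** There are an integer $\ell$ and a number $V^*$, depending only on $(m,n,\kappa)$, with the following property. If $\rho'\le1/\ell$, then from any deterministic state $(W_0,A_0)$ with $V_0\ge V^*$,
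$$
\mathbb E\sum_{t=0}^{\ell-1}\max\{\delta_t,-\ell\}\le-\frac{\ell}{4\kappa}.
$$

*Proof.* Suppose not. Then for every $\ell$ there are counterexamples with $V_0$ arbitrarily large. The loss, the noise and $\beta$ may depend on $\ell$.

**Step 1: a stationary limit.** Since $\beta\ge1/2$, (4) gives
$$
\|A_t\|_{\rm F}\le2\|A_{t+1}\|_{\rm F}+2\|g_{t+1}\|_{\rm F}+\|\xi_t\|_{\rm F}.
$$
Also $\|g_t\|_{\rm F}\le\|g_{t+1}\|_{\rm F}+\sqrt n$. We can therefore choose $V_0$ so large that
$$
\mathbb P\Big(\min_{t\le\ell}\big(\|A_t\|_{\rm F}+\|g_t\|_{\rm F}\big)\ge\ell\Big)\ge1-\frac1\ell.\tag{7}
$$

Shift the time origin to an independent uniform point of $\{0,\dots,\ell-1\}$, and record
$$
\big(\widehat A_t,\ O_t,\ \xi_t,\ \nabla^2f(W_t),\ g_{t+1}-g_t,\ q_t,\ \delta_t\big)_{t\ge0}.
$$
Regard $\delta_t$ as an element of $[-\infty,\infty)$. These processes are tight, by (6) and the variance bound. A further shift by one step changes their laws by $\mathcal O(1/\ell)$ in total variation.

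Along a subsequence, $\beta$ converges and the processes converge in law to a stationary process. By Skorokhod's theorem we may assume almost sure convergence. From now on, a superscript $\ell$ marks variables before the limit.

In the limit, $A_t^\ell\rightsquigarrow(U_t,Z_t)$. Since $\rho'\to0$, the Hessian is a random operator $H\succeq I/\kappa$ that does not depend on $t$, and
$$
g_{t+1}^\ell-g_t^\ell\to-HO_t,\qquad q_t=\tfrac12\langle O_t,HO_t\rangle.
$$
For fixed $k$, the variables $\max\{\delta_0^\ell,-k\}$ are bounded in $L^2$. For $\ell\ge k$, their means exceed $-1/(4\kappa)$. Letting $\ell\to\infty$ and then $k\to\infty$ shows that $\delta_0$ is integrable and
$$
\mathbb E\,\delta_0\ge-\frac1{4\kappa}.\tag{8}
$$

**Step 2: the diverging part is constant.** Before the limit, compare $A_t$ with the sequence obtained by freezing the gradient and removing the noise. That sequence moves along a line. Precisely, dropping the superscripts,
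$$
A_t=X(p_t)+D_t,\qquad X(p):=A_0+p(g_0-aA_0),\qquad p_t:=\sum_{j<t}\beta^j,
$$
where $D_0=0$ and $D_{t+1}=\beta(D_t+\xi_t)+g_{t+1}-g_0$.

Each $D_t^\ell$ has a finite limit $D_t$. By Lemma A.2(i),
$$
X^\ell(p_t^\ell)\rightsquigarrow(U_t,\Phi_t),\qquad\Phi_t:=Z_t-\Pi_{U_t}D_t.
$$

For a threshold $\theta>0$, let $\psi_\theta(X)$ be the part of the SVD of $X$ with singular values at most $\theta$. Let $\upsilon_\theta(X):=\operatorname{polar}(X-\psi_\theta(X))$. Both maps are semialgebraic in $(X,\theta)$, by the Tarski–Seidenberg theorem.

With $p'=1+\beta p$ and $p''=1+\beta p'$, consider the entries of
$$
\upsilon_\theta(X(p))\qquad\text{and}\qquad\psi_\theta(X(p''))-2\psi_\theta(X(p'))+\psi_\theta(X(p)).
$$
By (F1), their superlevel sets in $p$ have at most $N_0=N_0(m,n)$ components, whatever $A_0,g_0,\beta,\theta$ and the level are.

Evaluate these entries along the increasing sequence $p_t$. On any finite time window, choose $\theta$ larger than every $\|\Phi_t\|_{\rm op}$ involved, and let $\ell\to\infty$. It follows that every entry of
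$$
U_t\qquad\text{and}\qquad F_t:=\Phi_{t+1}-2\Phi_t+\Phi_{t-1}
$$
upcrosses any interval at most $N_0$ times.

The sequence $U_t$ is stationary, so (F2) gives $U_t=U$ for all $t$. If $U$ were zero, then $A_0^\ell$, $A_1^\ell$ and hence $g_1^\ell$ would be bounded. By (7), $U\ne0$ almost surely.

If the limit of $\beta$ were less than 1, then (6) would give $\delta_0=-\infty$, contradicting (8). Thus $\beta\to1$.

**Step 3: the finite part obeys a closed recursion.** Write $\Pi=\Pi_U$ and $\gamma_{t+1}:=Z_{t+1}-Z_t-\Pi\xi_t$. In the limit,
$$
D_{t+1}-D_t-\xi_t=-H\sum_{j\le t}O_j .
$$
Consequently, for $t\ge1$,
$$
F_t=\gamma_{t+1}-\gamma_t+\Pi HO_t.
$$
The right side is stationary. By Step 2 and (F2), $F_t=F$ does not depend on $t$.

Let $K$ be the restriction of $\Pi H$ to the range of $\Pi$. It is symmetric and positive definite. Define
$$
\bar O:=U+K^{-1}(F-\Pi HU),\qquad\widetilde O_t:=O_t-\bar O.
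$$
By (4) and Lemma A.2(iii), $\widetilde O_t$ lies in the range of $\Pi$. Moreover,
$$
\Pi H\bar O=F,\qquad\gamma_{t+1}-\gamma_t=-K\widetilde O_t,\qquad\langle\bar O,H\bar O\rangle\ge\frac{\|U\|_{\rm F}^2}{\kappa}\ge\frac1\kappa.\tag{9}
$$

**Step 4: the energy of the finite part telescopes.** Pass to the limit in (5). Use Lemma A.2(iii) for $\Gamma(A_{t+1},O_t)$ and Lemma A.2(ii) for $\Gamma(A_t,O_t)$. This gives
$$
\delta_t\le-\tfrac12\langle O_t,HO_t\rangle+\|Z_{t+1}\|_*-\|Z_t\|_*-\langle Z_{t+1}-Z_t-\xi_t,O_t\rangle.\tag{10}
$$
Define the finite, stationary sequence
$$
\Theta_t:=\|Z_t\|_*-\langle Z_t,\bar O\rangle+\tfrac12\langle\gamma_t+F,K^{-1}(\gamma_t+F)\rangle .
$$
By (9), the increment of its last term is $-\langle\gamma_{t+1}+F,\widetilde O_t\rangle-\frac12\langle\widetilde O_t,H\widetilde O_t\rangle$. Substituting $O_t=\bar O+\widetilde O_t$ in (10) therefore yields
$$
\delta_t\le-\tfrac12\langle\bar O,H\bar O\rangle+\langle\xi_t,\bar O\rangle+\Theta_{t+1}-\Theta_t.
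$$

Average over $t=1,\dots,k$. Fatou's lemma gives $\mathbb E\|\sum_{t=1}^k\xi_t\|_{\rm F}^2\le k$, so the noise term tends to zero in probability. So does $(\Theta_{k+1}-\Theta_1)/k$.

By the ergodic theorem, the average of $\delta_t$ converges to a variable with mean $\mathbb E\,\delta_0$. By (9), that variable is at most $-1/(2\kappa)$. This contradicts (8). ∎

### B.3 From dissipation to the gradient bound

Fix $\ell$ and $V^*$ from Lemma B.1, and take $c=1/\ell$ in the theorem. Let $w:=4\kappa n/a^2$.

**Large energy.** Unrolling $A_t$ and using $\|g_t-g_{t-k}\|_{\rm F}\le k\sqrt n$ gives
$$
\|g_t-aA_t\|_{\rm F}\le\frac{\sqrt n}{a}+\nu_t,\qquad\nu_t:=\beta^t\|g_0\|_{\rm F}+a\sum_{k=1}^t\beta^k\|\xi_{t-k}\|_{\rm F}.
$$
If $V_t\ge w$, then either $\|g_t\|_{\rm F}\ge2\sqrt n/a$ or $a\|A_t\|_*\ge\sqrt n/a$. In both cases, $\|g_t\|_{\rm F}\le2a\|A_t\|_*+2\nu_t$. Summing (6) controls $\sum_t a\,\mathbb E\|A_t\|_*$, so
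$$
\sum_{t<T}\mathbb E\big[\|g_t\|_{\rm F}\mathbf 1_{\{V_t\ge w\}}\big]\le C\big(V_0+\|g_0\|_{\rm F}/a+T\big).\tag{11}
$$

**Small energy.** Define $\Psi$ on $[0,\infty)$ by $\Psi(0)=0$ and
$$
\Psi'(y)=\min\{y,\ \sqrt y,\ (2w-y)_+/\sqrt w\}.
$$
Then $\Psi$ is nondecreasing and $\Psi'$ is 1-Lipschitz.

We have $V_{t+\ell}\le V_t+r$, where $r=\sum_{j<\ell}\max\{\delta_{t+j},-\ell\}$. By (6), $\mathbb E_tr^2\le C$. By Lemma B.1, $\mathbb E_tr\le-c$ when $V_t\ge V^*$. Hence, in all cases,
$$
\mathbb E_t\Psi(V_{t+\ell})\le\Psi(V_t)-c\Psi'(V_t)+C.
$$
If $V_t<w$, then $\|g_t\|_{\rm F}\le\sqrt{2V_t}\le\sqrt2\,(1+\Psi'(V_t))$. Summing over the multiples of $\ell$ gives
$$
\sum_{j\ell<T}\mathbb E\big[\|g_{j\ell}\|_{\rm F}\mathbf 1_{\{V_{j\ell}<w\}}\big]\le C(\Psi(V_0)+T).\tag{12}
$$

**Conclusion.** We have $V_0=f(W_0)+\|g_0\|_*$. If $\|g_0\|_{\rm F}\ge1$, then $\Psi(V_0)\le2w\sqrt{V_0}\le C\|g_0\|_{\rm F}/a^2$. Otherwise $\Psi(V_0)\le C$.

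The gradient changes by at most $\ell\sqrt n$ within a block. So (11) and (12) give
$$
T\mathcal A_T\le C\big(f(W_0)+\|g_0\|_{\rm F}/a^2+T\big).
$$
Undoing the rescaling proves the theorem. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3.2

Scale $f$ so that $L=1$. Let $d=mn$, and let $\varsigma^2=s^2/d$ be the variance of each entry of $\xi_t$.

**Step 1: part (i).** Almost surely $Y_t\neq0$. Therefore
$$
\eta\le\|W_{t+1}-W_t\|_{\rm F}\le\kappa(\|g_t\|_{\rm F}+\|g_{t+1}\|_{\rm F}).
$$
Averaging gives $\eta\le2\kappa\epsilon$.

**Step 2: small gradients force a small buffer.** Let $\ell=\lceil32\kappa\epsilon/\eta\rceil\le34\kappa\epsilon/\eta$. If $a\ell>1/2$, then (2) already holds. So assume $a\ell\le1/2$, which gives $\beta^j\ge1/2$ for $j\le\ell$.

Write $\hat g_t=g_t+\xi_t$. The difference $Y_{t+1}-\beta Y_t$ equals $\hat g_{t+1}$ without Nesterov momentum, and $(1+\beta)\hat g_{t+1}-\beta\hat g_t$ with it. For $j<\ell$, the matrices $D_{t,j}:=Y_{t+j}-\beta^jY_t$ thus satisfy
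$$
\mathbb E\|D_{t,j}\|_{\rm F}\le3\sum_{i=0}^{\ell}\mathbb E\|g_{t+i}\|_{\rm F}+3s\sqrt\ell.
$$
By Lemma A.1(i), $\langle Y_t,O_{t+j}\rangle\ge\|Y_t\|_*-4\|D_{t,j}\|_*$. Summing over $j<\ell$ shows that
$$
\|W_t-W_{t+\ell}\|_{\rm op}\le\frac{\eta\ell}{2}\quad\Longrightarrow\quad\|Y_t\|_*\le\frac8\ell\sum_{j<\ell}\|D_{t,j}\|_*.
$$

The upper time average of $\mathbb E\|W_t-W_{t+\ell}\|_{\rm F}$ is at most $2\kappa\epsilon$. So the premise fails with time-averaged probability at most $1/8$. Apply Markov's inequality at the same level to $\sum_j\|D_{t,j}\|_*$, to $\|g_t\|_{\rm F}$ and to $\|\xi_t\|_{\rm F}$.

Using $f(W_t)\le\kappa\|g_t\|_{\rm F}^2/2$, we obtain a number $v=C(\ell\epsilon+s\sqrt\ell)$, with $v\ge s+\eta$, such that
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\Big(\frac{f(W_t)}{\eta}+\|Y_t\|_*+2\|\xi_t\|_*+2s\sqrt n\le v\Big)\ge\frac12.\tag{13}
$$

It now suffices to prove
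$$
s^2\le Cav^2.\tag{14}
$$
Indeed, (14) gives either $a\ell\ge c$ or $s\le C\sqrt a\,\ell\epsilon$, and each implies (2).

**Step 3: proof of (14) without Nesterov momentum.** Let $h$ denote differential entropy, and put $h_t:=h(M_t,W_t)$. The random initialization makes $h_0$ finite.

The bijection $(M,W)\mapsto(M,W-\eta\operatorname{polar}(M))$ preserves volume. The bijection $(M,W)\mapsto(\beta M+\nabla f(W),W)$ multiplies volume by $\beta^d$. Adding independent noise increases entropy by a mutual information. Thus
$$
h_t-h_{t-1}=d\log\beta+I(\xi_t;M_t,W_t)\ge-2da+I(\xi_t;M_t).
$$

A distribution with mean $z$ has relative entropy at least $\|z\|^2/(2\varsigma^2)$ with respect to $\mathcal N(0,\varsigma^2I)$. Hence
$$
I(\xi_t;M_t)\ge\frac{\mathbb E\|\mathbb E[\xi_t\mid M_t]\|_{\rm F}^2}{2\varsigma^2}.
$$
Let $\chi$ be $(M_t)_{11}/v$ clipped to $[-1,1]$. Gaussian integration by parts gives
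$$
\mathbb E[(\xi_t)_{11}\chi]=\frac{\varsigma^2}{v}\,\mathbb P\big(|(M_t)_{11}|\le v\big).
$$
By Cauchy–Schwarz,
$$
I(\xi_t;M_t)\ge\frac{\varsigma^2}{2v^2}\,\mathbb P(\|M_t\|_*\le v)^2.
$$

Second moments grow at most polynomially in $T$, so $h_T\le\mathcal O(\log T)$. Average over $t$, and use (13) with $Y_t=M_t$ and Jensen's inequality. The result is $\varsigma^2/(8v^2)\le2da$, which is (14).

**Step 4: proof of (14) with Nesterov momentum.** Assume $s\ge C_0\epsilon$, with $C_0$ large. The matrix $B_t:=Y_t-(1+\beta)\xi_t$ is determined by the past, and
$$
\Delta_t:=B_{t+1}-B_t=-aB_t+g_t+\beta^2\xi_t+(1+\beta)(g_{t+1}-g_t).
$$
Let $\xi'$ be an independent copy of $\xi_t$, and define $\varphi(B):=\mathbb E\|B+(1+\beta)\xi'\|_*$. This function is convex and satisfies $\varphi(B)\ge\|B\|_*$. Its gradient at $B_t$ is $\bar O_t:=\mathbb E_tO_t$. Put
$$
\mathcal E_t:=\frac{f(W_t)}{\eta}+\varphi(B_t),\qquad J_t:=\varphi(B_{t+1})-\varphi(B_t)-\langle\bar O_t,\Delta_t\rangle\ge0.
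$$
The event in (13) implies $\mathcal E_t\le v$. Also $\|g_t\|_{\rm F}^2\le2\eta\mathcal E_t$. Convexity of $f$ gives $\mathcal E_{t+1}\ge\mathcal E_t+r_t$, where
$$
r_t:=-a\mathcal E_t-2n\eta+\langle g_t,\bar O_t-O_t\rangle+\beta^2\langle\xi_t,\bar O_t\rangle+\min\{J_t,s\}.
$$
The two inner products have conditional mean zero.

We claim that
$$
\mathbb E_t\min\{J_t,s\}\ge cs^2/v\qquad\text{whenever }\mathcal E_t\le v.\tag{15}
$$
With $X=B_t+(1+\beta)\xi'$, we have $J_t=\mathbb E_{\xi'}\Gamma(X+\Delta_t,\operatorname{polar}(X))$. Take $N=N(X)$ from Lemma A.1(iii).

Given the past and $\xi'$, the variable $\langle\Delta_t,N\rangle$ is a Gaussian with standard deviation at least $\varsigma/4$, plus an error of size at most $3\eta\sqrt n$. For large $C_0$, Step 1 makes this error at most $\varsigma/16$. Hence $|\langle\Delta_t,N\rangle|\ge\varsigma/16$ with probability at least $1/2$.

By Markov's inequality, $\|X+\Delta_t\|_*\le Cv$ with probability at least $3/4$. Lemma A.1(iii) then gives $\Gamma(X+\Delta_t,\operatorname{polar}(X))\ge cs^2/v$ with probability at least $1/4$. Since $\min\{\cdot,s\}$ is concave and $v\ge s$, this proves (15).

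Now let $w=kv$ for a large constant $k$, and let $\Psi(y):=-(w-y)_+^2/(2w)$. This function is nondecreasing, is bounded on $[0,\infty)$, and has a $1/w$-Lipschitz derivative. There are two cases.

- If $\mathcal E_t\le4w$, then $\Psi(\mathcal E_{t+1})-\Psi(\mathcal E_t)\ge\Psi'(\mathcal E_t)r_t-r_t^2/(2w)$, and $\mathbb E_tr_t^2\le C(a^2w^2+\eta w+s^2)$.
- If $\mathcal E_t>4w$, then $a\le1/2$ and $\eta\le w/k$ give $\mathcal E_{t+1}\ge w-\sqrt n\|\xi_t\|_{\rm F}$. So $\Psi$ decreases by at most $ns^2/(2w)$ in conditional expectation.

Combining these cases with (15) gives, with constants independent of $k$,
$$
\mathbb E_t\Psi(\mathcal E_{t+1})-\Psi(\mathcal E_t)\ge\frac{cs^2}{v}\mathbf 1_{\{\mathcal E_t\le v\}}-C\Big(akv+\eta+\frac{s^2}{kv}\Big).
$$
Take expectations, average over $t$, use (13), and fix $k$ large. This yields $s^2\le C(av^2+\eta v)$.

Finally, $\eta v\le C(\epsilon^2+s\sqrt{\epsilon\eta})\le C(\epsilon^2+s\epsilon)$. For large $C_0$, this term is absorbed into the left side, which proves (14). ∎

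### C.2 Proof of Proposition 3.3

Fix $P\in\mathbb R^{m\times n}$ with orthonormal columns. Let $p=a/(50b)$ and $\vartheta=\sigma\sqrt{p/n}$. Give each sample the noise $\vartheta(1-\chi/p)P$, with independent $\chi\sim\mathrm{Bernoulli}(p)$. This noise has mean zero and variance at most $\sigma^2$.

In both variants,
$$
aY_t=\sum_{k\le t}\omega_k(g_{t-k}+\xi_{t-k}),
$$
where $\omega_k\ge0$, $\sum_{k\ge0}\omega_k=1$ and $\sum_{k\ge j}\omega_k\le\beta^j$. Write this as $aY_t=\bar g_t+\vartheta z_tP$, with $\bar g_t=\sum_{k\le t}\omega_kg_{t-k}$.

Let $j=\lceil4/a\rceil$. The probability that some $\chi$ equals 1 in the last $j$ batches is at most $bjp\le0.1$. The earlier batches subtract more than $1/4$ from $z_t$ with probability at most $4\beta^j<0.1$. Hence $\mathbb P(z_t\ge1/2)\ge0.8$ for large $t$.

On that event, Lemma A.1(i) gives $\langle P,O_t\rangle\ge n-4\sqrt n\|\bar g_t\|_{\rm F}/\vartheta$. Otherwise $\langle P,O_t\rangle\ge-n$.

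Suppose $\mathcal A_\infty\le\vartheta/8$. Then the lower time average of $\mathbb E\langle P,O_t\rangle$ is at least $0.6n-0.5\sqrt n>0$. So $\mathbb E\|W_t-W_0\|_{\rm F}$ grows linearly, and strong convexity gives $\mathcal A_\infty=\infty$, a contradiction. Therefore $\mathcal A_\infty>\vartheta/8\ge s\sqrt a/(60\sqrt n)$. ∎
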